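\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{A minimal null control time set by the domain\\ for a parabolic system with a coupling term of order one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two Dirichlet heat equations in cascade, coupled by the operator $\sin x_1\,\partial_1+2\cos x_1$, in the L-shaped domain $(0,\pi)^2\cup\big((-\pi,\pi)\times(0,h)\big)$. One control acts on the first equation, in an arbitrary non-empty open set. We prove that the system is approximately controllable if and only if $h/\pi$ is irrational, and that its minimal null control time is then $\limsup_k -k^{-2}\ln|\sin kh|$. This time takes every value in $[0,+\infty]$ as $h$ varies, and it does not decrease when the control acts in the whole domain. We also obtain every minimal time in a three-dimensional domain with analytic boundary, using variable analytic diffusion coefficients.
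\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The problem}
This paper is about systems of the form
\begin{equation}\label{eq:gen}
\left\{\begin{aligned}
\partial_t y_1+Ay_1&=\mathbf 1_\omega v,\\
\partial_t y_2+Ay_2+Qy_1&=0,\\
y(0)&=y^0\in L^2(\Omega)^2.
\end{aligned}\right.
\end{equation}
Here $A$ is a selfadjoint elliptic operator with Dirichlet conditions in a bounded domain $\Omega$, the coupling $Q$ is a differential operator of order one, $\omega\subset\Omega$ is a non-empty open set, and $v\in L^2((0,T)\times\Omega)$ is the control.

The system is \emph{approximately controllable} at time $T$ if, from every $y^0$, the reachable states $y(T)$ are dense in $L^2(\Omega)^2$. It is \emph{null controllable} at time $T$ if $0$ is reachable from every $y^0$. Its \emph{minimal null control time} is the infimum, in $[0,+\infty]$, of the times at which it is null controllable.

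Our starting point is the thesis of A.~Dupouy \cite{dupouy}, where $\Omega=(0,\pi)$ and $Q=p\partial_x+q$. M.~Duprez \cite{duprez} had stated that such a system is null controllable at all times once the coupling is active in $\omega$. Dupouy gives a counter-example, in which one eigenfunction of the adjoint operator is not observed. The thesis also gives a formula for the minimal time when the coupling is supported outside $\omega$. It is natural to hope that unobserved eigenfunctions are the only obstacle to Duprez's statement, in any dimension:
\begin{quote}
If \eqref{eq:gen} is approximately controllable and the coupling is active in $\omega$, is the system null controllable at all times? Is this at least true when $\omega=\Omega$?
\end{quote}
We show that the answer to both questions is negative in dimension two, for the Laplacian and a coupling with analytic coefficients. Moreover, we compute the minimal time exactly.

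\subsection{The cascade system in an L-shaped domain}
For $0<h<\pi$, let
\[
\Omega=\Omega_h=R\cup\big((-\pi,\pi)\times(0,h)\big),\qquad R=(0,\pi)^2 .
\]
Given real functions $p,q\in C^\infty([-\pi,\pi])$, we study \eqref{eq:gen} in $\Omega_h$ with
\begin{equation}\label{eq:L}
A=-\Delta,\qquad Q=p(x_1)\partial_1+q(x_1).
\end{equation}
We make the following assumption.
\begin{itemize}
\item[(H)] We have $p(x_1)\neq0$ for some $x\in\omega$, and there is $\psi\in C^\infty([-\pi,\pi])$ such that
\[
-\psi''-\psi=(p\sin)'-q\sin,\quad \psi(-\pi)=\psi(0)=\psi(\pi)=0,\quad \psi(x_1)=0\ \text{ for all }x\in\omega .
\]
\end{itemize}
The existence of $\psi$ expresses that the one-dimensional system does not observe the mode $\sin x_1$. This is the mechanism of Dupouy's counter-example.

\begin{theorem}\label{th:main}
Assume \textup{(H)}.
\begin{enumerate}
\item If $h/\pi$ is rational, system \eqref{eq:gen}--\eqref{eq:L} is neither approximately nor null controllable, at any time.
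\item If $h/\pi$ is irrational, it is approximately controllable at every time $T>0$, and its minimal null control time is
\[
T_0(h)=\limsup_{k\to\infty}\frac{-\ln|\sin kh|}{k^2}.
\]
\end{enumerate}
\end{theorem}

For $p=\sin$ and $q=2\cos$, assumption (H) holds with $\psi=0$, whatever $\omega$ is. With the values of $T_0$ recalled in Lemma~\ref{lem:arith}, we obtain our main example.

\begin{corollary}\label{cor:main}
Let $\tau\in[0,+\infty]$. For a dense set of heights $h\in(0,\pi)$, the Dirichlet problem
\[
\partial_ty_1-\Delta y_1=\mathbf 1_\omega v,\qquad
\partial_ty_2-\Delta y_2+\sin x_1\,\partial_1y_1+2\cos x_1\,y_1=0\qquad\text{in }\Omega_h
\]
is approximately controllable at every time and has minimal null control time $\tau$, for every non-empty open set $\omega\subset\Omega_h$, including $\omega=\Omega_h$.
\end{corollary}

Only the domain varies in this statement: the equations are fixed. For suitable $\omega$, one can also satisfy (H) with $q=0$ and $p>0$ everywhere (Section~\ref{sec:positive}). The next result shows that corners are not needed, if one allows variable diffusion and a third dimension.

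\begin{theorem}\label{th:smooth}
There is a bounded domain $\Omega\subset\R^3$ with analytic boundary that has the following property. For each $\tau\in[0,+\infty]$, there are a uniformly elliptic operator $A=-\dv(\gamma\nabla\,\cdot)$ and an operator $Q$ of order one, with real-analytic coefficients on $\overline\Omega$, such that \eqref{eq:gen} is approximately controllable at every time and has minimal null control time $\tau$, for every non-empty open set $\omega\subset\Omega$.
\end{theorem}

Apart from \cite{dupouy}, the closest work is that of M.~Duprez and P.~Lissy \cite{DL2}. They gave the first systems that are not approximately controllable although a coupling of order one is active in $\omega$. Their construction assumes $\omega\Subset\Omega$ and uses a potential adapted to $\omega$. Positive minimal times for distributed controls were found in \cite{AKBGT} and studied further in \cite{duprez,BM,dupouy}, with couplings that vanish in $\omega$. We know of no earlier approximately controllable system \eqref{eq:gen} that has a positive minimal time when $\omega=\Omega$, or when all its coefficients are analytic.

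The lower bound in Theorem~\ref{th:main} comes from explicit quasimodes. Most of the work goes into the matching upper bound for small $\omega$. The domain is not a product, its eigenfunctions are not explicit, and an estimate of H\"older type would lose the value of $T_0(h)$.

Section~\ref{sec:tools} contains the quasimodes and the analysis of the re-entrant corner. Section~\ref{sec:AC} treats approximate controllability, and Section~\ref{sec:NC} treats null controllability. We do not study the critical time $T=T_0(h)$.

\medskip
We write the adjoint system forward in time. With $X=Q^*$, that is $Xu=\partial_1(pu)-qu$, it reads
\begin{equation}\label{eq:adj}
\partial_tw+Aw=Xu,\qquad \partial_tu+Au=0,\qquad (w,u)(0)=(w^0,u^0)\in L^2(\Omega)^2 .
\end{equation}
We set $\A^*(w,u)=(Aw-Xu,Au)$. The norm and scalar product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. By duality, approximate controllability at time $T$ means that only the zero solution of \eqref{eq:adj} satisfies $w=0$ in $(0,T)\times\omega$. Null controllability at time $T$ means that all solutions satisfy
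\begin{equation}\label{eq:obs}
\|w(T)\|+\|u(T)\|\le C\|w\|_{L^2((0,T)\times\omega)} .
\end{equation}
Constants $C$ may depend on the sets, coefficients and times that have been fixed. They never depend on the functions being estimated or on the spectral parameters.

\section{Spectral properties and main tools}\label{sec:tools}
Let $\Lambda$ be the spectrum of $A$, and $\Pi_\lambda$ the projector on the eigenspace of $\lambda\in\Lambda$. Since $\Omega$ lies in a strip of width $\pi$, we have $\Lambda\subset[1,\infty)$. We set $\D=\bigcap_nD(A^n)$; this space is dense in $H^1_0(\Omega)$.

\subsection{Quasimodes of the adjoint operator}

\begin{lemma}\label{lem:quasi}
Assume \textup{(H)}. For $k\ge2$, let
\[
\Xi_k(x)=\Big(\sin kx_2-\frac{\sin kh}{\sin h}\sin x_2\Big)\begin{pmatrix}\psi(x_1)\\ \sin x_1\end{pmatrix}.
\]
Then $\Xi_k\in D(A)^2$, its first component vanishes in $\omega$, and
\[
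\|\Xi_k\|\ge\pi/2,\qquad \|(\A^*-k^2-1)\Xi_k\|\le Ck^2|\sin kh| .
\]
\end{lemma}
\begin{proof}
The smooth function $\Xi_k$ vanishes for $x_1\in\{-\pi,0,\pi\}$ and for $x_2\in\{0,h,\pi\}$, hence on $\partial\Omega$. Integrating the square of its second component over $R$ gives the lower bound. By (H), the differential expression $\A^*$ multiplies $\sin(jx_2)\,(\psi(x_1),\sin x_1)$ by $j^2+1$. Therefore
\[
(\A^*-k^2-1)\Xi_k=(k^2-1)\frac{\sin kh}{\sin h}\,\sin x_2\begin{pmatrix}\psi(x_1)\\ \sin x_1\end{pmatrix}.\qedhere
\]
\end{proof}

Quasimodes obstruct null controllability through the following form of the quantitative Fattorini--Hautus test; see \cite{DM,AKBGM}.

\begin{lemma}\label{lem:FH}
Suppose that \eqref{eq:obs} holds. If $\mu\ge0$ and the first component of $\Xi\in D(A)^2$ vanishes in $\omega$, then $e^{-\mu T}\|\Xi\|\le C\|(\A^*-\mu)\Xi\|$.
\end{lemma}
\begin{proof}
By Duhamel's formula, $\|e^{-t\A^*}\Xi-e^{-\mu t}\Xi\|\le C\|(\A^*-\mu)\Xi\|$ for $0\le t\le T$. Apply \eqref{eq:obs} to the solution $e^{-t\A^*}\Xi$.
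\end{proof}

The upper bound will rely on the operator $Z:H^1_0(\Omega)\to H^{-1}(\Omega)$ given by
\[
Z=-\partial_1^2-1,\qquad \langle Zz,\varphi\rangle=\int_\Omega(\partial_1z\,\partial_1\varphi-z\varphi).
\]
Under (H), fix a ball $B\Subset\omega$ such that $p(x_1)\sin x_1\ne0$ on $\overline B$. As $\psi(x_1)=0$ in $B$, we have $X(\sin x_1)=0$ there, so that $Xz=p\,(\partial_1z-z\cot x_1)$. Consequently
\begin{equation}\label{eq:factor}
Zz=-\frac1{\sin x_1}\,\partial_1\Big(\frac{\sin x_1}{p}\,Xz\Big)\quad\text{in }B .
\end{equation}
For $z\in\D$, $\tau\ge0$ and an integer $n\ge0$, we define
\[
N_{\tau,n}(z)=\max_{0\le j\le n}\ \sup_{0\le t\le\tau}\|ZA^je^{-tA}z\|_{H^{-3}(B)} .
\]

\subsection{Tools for the heat equation}
We quote two results. The first is contained in \cite[Theorems 1 and 3, Remark 6]{AEWZ}, and the second in \cite[Theorem 5.1]{ARRV}.

\begin{theorem}\label{th:AEWZ}
Let $A$ be the Dirichlet Laplacian of a Lipschitz polygon $\Omega$, and let $B'\Subset\Omega$ be a ball. Every linear combination $z$ of eigenfunctions with eigenvalues at most $\lambda$ satisfies $\|z\|\le Ce^{C\sqrt\lambda}\|z\|_{L^2(B')}$. Moreover, for each $T>0$,
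\begin{equation}\label{eq:heatobs}
\|e^{-TA}z\|\le C\|e^{-tA}z\|_{L^2((0,T)\times B')},\qquad z\in L^2(\Omega).
\end{equation}
\end{theorem}

\begin{theorem}\label{th:ARRV}
Let $\mathcal O\subset\R^3$ be bounded, open and connected, let $K\subset\mathcal O$ be compact, and let $B_0\Subset\mathcal O$ be a ball. There are $C>0$ and $\vartheta\in(0,1)$ such that, whenever $W$ and $\Delta W$ belong to $L^2(\mathcal O)$,
\[
\|W\|_{L^2(K)}\le C\big(\|W\|_{L^2(B_0)}+\|\Delta W\|_{L^2(\mathcal O)}\big)^{\vartheta}\big(\|W\|_{L^2(\mathcal O)}+\|\Delta W\|_{L^2(\mathcal O)}\big)^{1-\vartheta}.
\]
\end{theorem}

Let $\lambda\ge1$ and $S\in D(A)$. The part of $S$ carried by the eigenvalues larger than $2\lambda$ has norm at most $\|(A-\lambda)S\|$. Theorem~\ref{th:AEWZ}, applied to the other part, gives
\begin{equation}\label{eq:res}
\|S\|\le Ce^{C\sqrt\lambda}\big(\|(A-\lambda)S\|+\|S\|_{L^2(B')}\big).
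\end{equation}

We also need smooth controls. They are obtained by a classical cut-off argument; see \cite{GBPG}.

\begin{lemma}\label{lem:control}
Let $B_1\Subset\Omega$ be a ball and $\e>0$. For each $\Phi\in\D$, there are $\varphi\in C^\infty([0,\e];\D)$ and $g\in C_c^\infty((0,\e)\times B_1)$ such that
\[
-\partial_s\varphi+A\varphi=g,\qquad\varphi(0)=0,\qquad\varphi(\e)=\Phi,
\]
\[
\sup_s\|g(s)\|_{H^3}\le C\|\Phi\|,\qquad \sup_s\|A^{3/2}\varphi(s)\|\le C\|A^{3/2}\Phi\| .
\]
In particular,
\begin{equation}\label{eq:weak}
\|e^{-\e A}z\|\le C\sup_{0\le s\le\e}\|e^{-sA}z\|_{H^{-3}(B_1)},\qquad z\in\D .
\end{equation}
\end{lemma}
\begin{proof}
We work with $t=\e-s$. Take a ball $B'\Subset B_1$, a function $\zeta\in C_c^\infty(B_1)$ equal to $1$ near $\overline{B'}$, and a smooth function $\eta(t)$ equal to $1$ for $t\le\e/3$ and to $0$ for $t\ge2\e/3$. Let $a(t)=e^{-tA}\Phi$. By \eqref{eq:heatobs}, a control supported in $[\e/3,2\e/3]\times\overline{B'}$, of $L^2$ norm at most $C\|\Phi\|$, gives a solution $b$ of the heat equation with $b(0)=\Phi$ and $b=0$ for $t\ge2\e/3$. Then $\varphi=(1-\zeta)b+\zeta\eta a$ satisfies
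\[
\partial_t\varphi+A\varphi=g:=\zeta\eta'a+[\Delta,\zeta](b-\eta a).
\]
This source vanishes for $t\notin[\e/3,2\e/3]$. It involves $a$ and $b$ only at interior points near which they solve the homogeneous heat equation. By interior regularity it is smooth, and each of its derivatives is bounded by $C\|\Phi\|$. Duhamel's formula gives the assertions on $\varphi$. Finally, \eqref{eq:weak} follows from the identity $(e^{-\e A}z,\Phi)=-\int_0^\e(e^{-sA}z,g(s))\,ds$.
\end{proof}

The next lemma reduces \eqref{eq:obs} to a scalar question. For $\e>0$, choose $\chi\in C_c^\infty(0,\e)$ with $\chi\ge0$ and $\int\chi=1$, and put
\[
\widehat\chi(\mu)=\int_0^\e\chi(s)e^{-s\mu}\,ds\ \ge\ e^{-\e\mu}\qquad(\mu\ge0).
\]
The operator $\widehat\chi(A)$ maps $L^2(\Omega)$ into $\D$.

\begin{lemma}\label{lem:reduce}
Assume \textup{(H)}.
\begin{enumerate}
\item For fixed $\tau,n,\e$, the solutions of \eqref{eq:adj} satisfy $N_{\tau,n}(\widehat\chi(A)u^0)\le C\|w\|_{L^2((0,\tau+\e)\times\omega)}$.
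\item If, for some $0<T'<T$, all solutions satisfy $\|u(T')\|\le C\|w\|_{L^2((0,T)\times\omega)}$, then \eqref{eq:obs} holds.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $A^je^{-tA}\widehat\chi(A)u^0=\int\chi^{(j)}(s)u(t+s)\,ds$. By \eqref{eq:factor}, $Zu=P(\partial_t-\Delta)w$ in $B$, where $P$ is of order one in $x$ with coefficients in $C^\infty(\overline B)$. Moving the time derivative onto $\chi^{(j)}$ proves the first point.

For the second, write $w(t)=e^{-(t-T')A}w(T')+w_1(t)$ on $[T',T]$. The energy estimates give
\[
\sup_t\|w_1(t)\|\le C\|Xu\|_{L^2((T',T)\times\Omega)}\le C\|u(T')\|.
\]
It remains to apply \eqref{eq:heatobs} to $w-w_1$ on $(T',T)$.
\end{proof}

\subsection{The re-entrant corner}
Let $(r,\theta)$ be polar coordinates centred at $O=(0,h)$, chosen so that
\[
\Sigma_\rho:=\Omega\cap\{r<\rho\}=\{0<r<\rho,\ 0<\theta<3\pi/2\}\quad\text{for }0<\rho<\min(h,\pi-h).
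\]
Set $\kappa_\rho=\kappa(r/\rho)$, where $\kappa$ is smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. For $j=1,2$, let
\[
\nu_j=2j/3,\qquad s_j=r^{\nu_j}\sin\nu_j\theta .
\]
The regularity theory in polygons \cite[Theorem 4.4.3.7]{grisvard} gives the following statement. The numbers $\nu_1,\nu_2$ are the only corner exponents of $\Omega$ below $2-2/12$.

\begin{theorem}\label{th:grisvard}
If $z\in H_0^1(\Omega)$ and $\Delta z\in L^{12}(\Omega)$, there are unique numbers $\ell_1(z),\ell_2(z)$ such that $z-\kappa_\rho\big(\ell_1(z)s_1+\ell_2(z)s_2\big)\in W^{2,12}(\Omega)$.
\end{theorem}

These numbers depend only on the restriction of $z$ to a neighbourhood of $O$. The open mapping theorem and the embedding $H^1\subset L^{12}$ give
\begin{equation}\label{eq:ell}
|\ell_j(z)|\le C\|\Delta z\|_{L^{12}},\qquad\text{hence}\quad |\ell_j(z)|\le C\|A^{3/2}z\|\quad\text{for }z\in\D .
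\end{equation}

Near any other boundary point, a function $z\in\D$ extends by odd reflection, applied twice at a right angle. All iterated Laplacians of the extension are locally in $L^2$, so the extension is smooth. It follows that
\[
z\in C^\infty(\overline\Omega\setminus\{O\}),\qquad Zz=0\ \text{ on }\partial\Omega\setminus\{O\}.
\]
Since $\kappa_\rho$ is even across the two sides issued from $O$ and is constant near $O$, we also have $\kappa_\rho z\in\D$. Likewise $\kappa_\rho s_j\in\D$.

The corner is thus the only obstacle to the commutation of $Z$ and $A$. We show that the commutator
\[
c(z,\varphi)=\langle Zz,A\varphi\rangle-\langle ZAz,\varphi\rangle,\qquad z,\varphi\in\D,
\]
has rank at most two.

\begin{lemma}\label{lem:comm}
There are linear forms $m_1,m_2$ on $\D$, continuous for the norm $\|A^{3/2}\cdot\|$, such that
\[
c(z,\varphi)=m_1(z)\ell_1(\varphi)+m_2(z)\ell_2(\varphi).
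\]
\end{lemma}
\begin{proof}
It suffices to prove that $c(z,\varphi)=0$ when $\ell_1(\varphi)=\ell_2(\varphi)=0$. One then takes $m_j(z)=c(z,\kappa_{\rho_0}s_j)$ for a fixed $\rho_0$.

If $\varphi$ vanishes near $O$, then $c(z,\varphi)=0$ by Green's formula, because $Zz$ and $\varphi$ both vanish on $\partial\Omega\setminus\{O\}$. In general, we therefore have $c(z,\varphi)=c(z,\kappa_\rho\varphi)$ for all small $\rho$.

Suppose that $\ell_1(\varphi)=\ell_2(\varphi)=0$. Then $\varphi\in W^{2,12}(\Omega)\subset C^{1,5/6}(\overline\Omega)$. As $\varphi$ vanishes on two perpendicular sides at $O$, we get $\nabla\varphi=O(r^{5/6})$ and $\varphi=O(r^{11/6})$. H\"older's inequality gives $\|\nabla^2\varphi\|_{L^2(\Sigma_\rho)}=O(\rho^{5/6})$. Since $A\varphi\in H^1$, the Leibniz rule yields
\[
\|\kappa_\rho\varphi\|_{H^1}\to0,\qquad \|A(\kappa_\rho\varphi)\|_{H^1}=O(\rho^{-1/6})\qquad(\rho\to0).
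\]
By Theorem~\ref{th:grisvard}, $\|z\|_{H^1(\Sigma_\rho)}=O(\rho^{2/3})$. Hence $c(z,\kappa_\rho\varphi)\to0$.
\end{proof}

Next we prescribe $\ell_1$ and $\ell_2$ for a solution of the Helmholtz equation, by means of a source in $B$. The proof is the duality argument of quantitative Runge approximation; compare \cite{RS}.

\begin{lemma}\label{lem:runge}
For every $\lambda\ge1$, there are $\Phi_1,\Phi_2\in\D$ such that
\[
G_i:=(A-\lambda)\Phi_i\in C_c^\infty(B),\qquad \ell_j(\Phi_i)=\delta_{ij},\qquad \|A^{3/2}\Phi_i\|+\|G_i\|_{H^3}\le Ce^{C\sqrt\lambda}.
\]
\end{lemma}
\begin{proof}
Fix a ball $B'\Subset B$, and $\rho>0$ such that $5\rho<\min(h,\pi-h,\dist(O,B))$. The Bessel solution
\[
J_i=s_i\sum_{n\ge0}\frac{(-\lambda r^2/4)^n}{n!\,(\nu_i+1)\cdots(\nu_i+n)}
\]
satisfies $(\Delta+\lambda)J_i=0$ in $\Sigma_{5\rho}$, and $J_i-s_i\in W^{2,\infty}(\Sigma_{5\rho})$. Thus $\kappa_{4\rho}J_i\in D(A)$ and $\ell_j(\kappa_{4\rho}J_i)=\delta_{ij}$. The function $K_i=(A-\lambda)(\kappa_{4\rho}J_i)$ is supported in $K=\overline\Omega\cap\{2\rho\le r\le3\rho\}$, and
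\[
\|\kappa_{4\rho}J_i\|+\|K_i\|\le Ce^{C\sqrt\lambda}.
\]
We shall replace $K_i$ by a source in $B$, while hardly changing the solution in $\Sigma_\rho$.

\emph{Step 1: a dual inequality.} Let $S\in D(A)$, let $g\in L^2(\Sigma_\rho)$ be extended by zero, and put
\[
\delta=\|(A-\lambda)S-g\|+\|S\|_{L^2(B')}.
\]
By \eqref{eq:res}, $\|S\|\le Ce^{C\sqrt\lambda}(\delta+\|g\|)$. Extend $S$ by odd reflection to the connected open set
\[
\mathcal O=\big(\Omega\setminus\overline{\Sigma_\rho}\big)\cup\{\rho<r<4\rho,\ -\pi/8<\theta<13\pi/8\}.
\]
This set contains $K$ and $\overline{B'}$, and $\|(\Delta+\lambda)S\|_{L^2(\mathcal O)}\le2\delta$. Apply Theorem~\ref{th:ARRV} to $e^{\sqrt\lambda x_3}S(x)$ in $\mathcal O\times(-2,2)$, with the compact set $K\times[-1,1]$ and a ball in $B'\times(-1,1)$. With Young's inequality, we get for all $\eta\in(0,1)$
\begin{equation}\label{eq:dual}
|(K_i,S)|\le Ce^{C\sqrt\lambda}\,\delta^\vartheta(\delta+\|g\|)^{1-\vartheta}\le\eta\|g\|+M\delta,\qquad M=C\eta^{-C}e^{C\sqrt\lambda}.
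\end{equation}

\emph{Step 2: moving the source.} By \eqref{eq:dual}, $(K_i,S)$ is a bounded linear function of the triple $(g,\,(A-\lambda)S-g,\,S|_{B'})$. The Hahn--Banach theorem provides $a\in L^2(\Sigma_\rho)$, $\Theta_i\in L^2(\Omega)$ and $H_i\in L^2(B')$, with $\|a\|\le\eta$ and $\|\Theta_i\|,\|H_i\|\le M$, such that
\[
(K_i,S)=(a,g)+(\Theta_i,(A-\lambda)S-g)+(H_i,S)\quad\text{for all }S,g .
\]
Taking $S=0$, and then $g=0$, we find
\[
\|\Theta_i\|_{L^2(\Sigma_\rho)}\le\eta,\qquad\Theta_i\in D(A),\qquad(A-\lambda)\Theta_i=K_i-H_i .
\]

\emph{Step 3: the corner coefficients.} In $\Sigma_\rho$ we have $(\Delta+\lambda)\Theta_i=0$, so that
\[
\Delta(\kappa_\rho\Theta_i)=-\lambda\kappa_\rho\Theta_i+[\Delta,\kappa_\rho]\Theta_i.
\]
Caccioppoli's inequality gives $\|\kappa_\rho\Theta_i\|_{H^1}\le C\lambda^{1/2}\eta$. Interior $H^2$ estimates for the odd extension give $\|[\Delta,\kappa_\rho]\Theta_i\|_{H^1}\le C\lambda\eta$. By \eqref{eq:ell}, $|\ell_j(\kappa_\rho\Theta_i)|\le C\lambda^{3/2}\eta$. We take for $\eta$ a small fixed multiple of $\lambda^{-3/2}$, so that these coefficients are at most $1/4$. Then $M\le Ce^{C\sqrt\lambda}$.

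Let $\Psi_i=\kappa_{4\rho}J_i-\Theta_i$, which solves $(A-\lambda)\Psi_i=H_i$. Choose $\zeta\in C^\infty_c(B)$ equal to $1$ near $\overline{B'}$, and put $\widetilde\Phi_i=(1-\zeta)\Psi_i$. Then $(A-\lambda)\widetilde\Phi_i=[\Delta,\zeta]\Psi_i$. By interior regularity, this function belongs to $C_c^\infty(B)$ and its $H^3$ norm is at most $C\lambda^2\|\Psi_i\|$. Iterating the equation shows that $\widetilde\Phi_i\in\D$ and $\|A^2\widetilde\Phi_i\|\le Ce^{C\sqrt\lambda}$. The matrix $(\ell_j(\widetilde\Phi_i))$ is within $1/2$ of the identity in operator norm. Applying its inverse to $(\widetilde\Phi_1,\widetilde\Phi_2)$ gives $\Phi_1$ and $\Phi_2$.
\end{proof}

\section{Approximate controllability}\label{sec:AC}

\subsection{Existing results in dimension one}
Let $A=-\partial_x^2$ in $(0,\pi)$. By the Fattorini--Hautus test, approximate controllability fails exactly when, for some $k\geq1$, the Dirichlet problem
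\[
-\psi''-k^2\psi=(p\sin kx)'-q\sin kx
\]
has a solution that vanishes in $\omega$. This condition is analysed in \cite{BO} for $p=0$ and in \cite[Section 3.2]{dupouy} for general $p$. Assumption (H) provides such a solution for $k=1$. In the square $R$, it would produce one unobserved eigenfunction for each vertical frequency. In $\Omega_h$, these functions also have to vanish at the height $h$.

\subsection{The L-shaped domain}
\subsubsection{An arithmetic criterion}

\begin{proposition}\label{prop:AC}
Assume \textup{(H)} and let $T>0$. If $h/\pi$ is rational, the system is neither approximately nor null controllable at time $T$. Otherwise it is approximately controllable at time $T$.
\end{proposition}
\begin{proof}
In the first case, $\sin kh=0$ for some $k\ge2$. By Lemma~\ref{lem:quasi}, $e^{-(k^2+1)t}\Xi_k$ is then a non-zero solution of \eqref{eq:adj} with $w=0$ in $\omega$.

Let $h/\pi$ be irrational, and suppose that $w=0$ in $(0,T)\times\omega$. Then $Xu=0$ in $(0,T)\times B$, and in $(0,\infty)\times B$ by analyticity in time. By uniqueness of the coefficients of a Dirichlet series, each $\phi=\Pi_\lambda u^0$ satisfies
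\[
\sin x_1\,\partial_1\phi-\cos x_1\,\phi=0
\]
in $B$. As $\phi$ is analytic, this holds in $\Omega$. Thus $\phi=f(x_2)\sin x_1$ in $R$, with $-f''=(\lambda-1)f$ and $f(0)=f(\pi)=0$. So $\phi=a\sin x_1\sin kx_2$ in $R$ for some $a\in\R$ and some integer $k\ge1$. By analyticity, the same formula holds in $\Omega$. The boundary condition on $(-\pi,0)\times\{h\}$ gives $a=0$. Hence $u=0$.

Now $w$ solves the heat equation and vanishes in $(0,T)\times\omega$, so $w=0$ by \eqref{eq:heatobs}.
\end{proof}

\subsubsection{A coupling that never vanishes}\label{sec:positive}
The following construction is a variant of \cite[Corollary 3.1]{dupouy}. It shows that Theorem~\ref{th:main} applies to a pure transport coupling of constant sign.

\begin{proposition}
Let $0<a<\pi/2$. There is a smooth function $p>0$ on $[-\pi,\pi]$ such that \textup{(H)} holds with $q=0$, for every $h$ and every non-empty open set $\omega\subset(a,\pi-a)\times(0,\pi)$.
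\end{proposition}
\begin{proof}
On $[0,\pi/2]$, take a smooth positive function $p\le1/\sin$ that is constant near $0$ and equal to $1/\sin$ on $[a,\pi/2]$. Then $\int_0^{\pi/2}p\sin\cos<1$. Add a non-negative element of $C_c^\infty(0,a)$ to make this integral equal to $1$. Extend $p$ to an even $\pi$-periodic function, which is smooth.

Let $\psi$ solve $-\psi''-\psi=(p\sin)'$ with $\psi(\pi/2)=\psi'(\pi/2)=0$. Since $p\sin=1$ on $[a,\pi-a]$, the function $\psi$ vanishes there. For $n\in\Z$, multiply the equation by $\sin$ and integrate from $\pi/2$ to $n\pi$. As $p\sin\cos$ is odd and $\pi$-periodic, we obtain
\[
(-1)^n\psi(n\pi)=-1-\int_{\pi/2}^{n\pi}p\sin\cos=-1+\int_0^{\pi/2}p\sin\cos=0 .\qedhere
\]
\end{proof}

\section{Null controllability}\label{sec:NC}

\subsection{Earlier results}
In smooth domains, \eqref{eq:gen} is known to be null controllable at all times in several cases where the coupling is active in $\omega$:
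\begin{itemize}
\item for a coupling of order zero that is bounded below by a positive constant in an open part of $\omega$ \cite{GBT};
\item for constant coefficients \cite{guerrero,DL1};
\item under a transversality condition on a part of $\partial\omega\cap\partial\Omega$ \cite{BCGT};
\item under a local algebraic condition on the coefficients \cite{DL2}.
\end{itemize}
Like S.~Guerrero \cite{guerrero}, we shall work with a derivative of $u$ that still solves the heat equation, namely $Zu$.

The number $T_0(h)$ is the time found by S.~Dolecki \cite{dolecki} for the observation of the heat equation in $(0,\pi)$ at the point $h$. The basic inequality there follows from the biorthogonal families of \cite{FR}: for all $\tau,\eta>0$, there is $C$ such that
\begin{equation}\label{eq:biorth}
|b_k|\le Ce^{\eta k^2}\Big\|\sum_{j\ge1}b_je^{-(j^2+1)t}\Big\|_{L^2(0,\tau)},\qquad k\ge1,\quad (b_j)\in\ell^2 .
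\end{equation}
It is well known that $T_0$ takes all values. We include a proof, together with a variant needed in Section~\ref{sec:smooth}. For irrational $\alpha$, let
\[
d_n(\alpha)=\dist\big(n\alpha,\Z+\tfrac12\big),\qquad T_1(\alpha)=\limsup_{n\to\infty}\frac{-\ln d_n(\alpha)}{n^2}.
\]

\begin{lemma}\label{lem:arith}
Let $\tau\in[0,+\infty]$. The heights $h$ with $h/\pi$ irrational and $T_0(h)=\tau$ are dense in $(0,\pi)$. There is also an irrational $\alpha$ with $T_1(\alpha)=\tau$.
\end{lemma}
\begin{proof}
Let $\beta=[a_0;a_1,a_2,\dots]$ have convergents $P_j/Q_j$. The best approximation property and the bounds $1/(2Q_{j+1})<|Q_j\beta-P_j|<1/Q_{j+1}$ give
\[
\limsup_{k}\frac{-\ln\dist(k\beta,\Z)}{k^2}=\limsup_j\frac{-\ln|Q_j\beta-P_j|}{Q_j^2}=\limsup_j\frac{\ln a_{j+1}}{Q_j^2}.
\]
This equals $\tau$ if, for large $j$, we choose $a_{j+1}=2\lceil e^{\tau Q_j^2}\rceil$, or $a_{j+1}=2\lceil e^{Q_j^3}\rceil$ when $\tau=+\infty$. The first partial quotients are free, so $h=\pi\beta$ gives the first assertion.

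For the second, take $a_0=1$ and use the same rule for all $j\geq0$. Every $P_j$ is then odd, so $\alpha=\beta/2$ satisfies $T_1(\alpha)=\tau$.
\end{proof}

\subsection{From a ball to the whole domain}
The function $Ze^{-tA}z$ solves the heat equation with two unknown sources at the corner, whose intensities are $m_j(e^{-tA}z)$. We recover these intensities after a convolution in time. The convolution is adapted to one given eigenvalue $\lambda$, and is chosen so that it attenuates the corresponding mode only slightly.

\begin{proposition}\label{prop:propagate}
Let $\e>0$. For each $\lambda\in\Lambda$, there is a bounded function $E_\lambda:\Lambda\to\R$ such that $E_\lambda(\lambda)=e^{-3\e\lambda}$ and
\[
\|ZE_\lambda(A)z\|_{H^{-1}(\Omega)}\le Ce^{C\sqrt\lambda}N_{3\e,3}(z),\qquad z\in\D,
\]
where $C$ does not depend on $\lambda$.
\end{proposition}
\begin{proof}
For $\Phi\in\D$, let $\varphi,g$ be given by Lemma~\ref{lem:control} with $B_1=B$. We have
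\[
\frac d{ds}\langle Ze^{-sA}z,\varphi(s)\rangle=c(e^{-sA}z,\varphi(s))-\langle Ze^{-sA}z,g(s)\rangle .
\]
After integration,
\begin{equation}\label{eq:I}
\Big|\langle Ze^{-\e A}z,\Phi\rangle-\int_0^\e c(e^{-sA}z,\varphi(s))\,ds\Big|\le C\|\Phi\|\,N_{\e,0}(z).
\end{equation}

\emph{Step 1: two relations between the intensities.} Let $\Phi_i,G_i$ be given by Lemma~\ref{lem:runge}, and let $\varphi_i$ be the trajectory associated with $\Phi_i$. Lemma~\ref{lem:comm} gives $c(\cdot,\Phi_i)=m_i$. Since $A\Phi_i=\lambda\Phi_i+G_i$, the definition of $c$ yields
\[
m_i(e^{-\e A}z)+\langle Ze^{-\e A}(A-\lambda)z,\Phi_i\rangle=\langle Ze^{-\e A}z,G_i\rangle .
\]
We express the second term by means of \eqref{eq:I}, applied to $(A-\lambda)z$, and Lemma~\ref{lem:comm}. Setting
\[
F_{ij}(\mu)=\delta_{ij}e^{-\e\mu}+(\mu-\lambda)\int_0^\e\ell_j(\varphi_i(s))\,e^{-s\mu}\,ds,
\]
we obtain
\begin{equation}\label{eq:rel}
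\Big|\sum_{j=1}^2m_j\big(F_{ij}(A)z\big)\Big|\le Ce^{C\sqrt\lambda}N_{\e,1}(z),\qquad i=1,2 .
\end{equation}
By \eqref{eq:ell} and Lemmas~\ref{lem:control} and~\ref{lem:runge}, $|\ell_j(\varphi_i(s))|\le Ce^{C\sqrt\lambda}$. The formula for $F_{ij}$ then shows that $F_{ij}(A)$ maps $\D$ into itself, and that
\begin{equation}\label{eq:FN}
N_{\tau,n}(F_{ij}(A)z)\le Ce^{C\sqrt\lambda}N_{\tau+\e,n+1}(z).
\end{equation}

\emph{Step 2: Cramer's rule.} Let $\Gamma=F_{11}F_{22}-F_{12}F_{21}$. Then $\Gamma(\lambda)=e^{-2\e\lambda}$. Use \eqref{eq:rel} with $i=1$ for $F_{22}(A)z$, and with $i=2$ for $F_{12}(A)z$. Functions of $A$ commute, so the difference of the two sums is $m_1(\Gamma(A)z)$. Exchanging the indices gives $m_2(\Gamma(A)z)$. With \eqref{eq:FN}, we conclude that
\begin{equation}\label{eq:Gamma}
|m_j(\Gamma(A)z)|\le Ce^{C\sqrt\lambda}N_{2\e,2}(z),\qquad N_{\tau,n}(\Gamma(A)z)\le Ce^{C\sqrt\lambda}N_{\tau+2\e,n+2}(z).
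\end{equation}

\emph{Step 3: conclusion.} Set $E_\lambda(\mu)=e^{-\e\mu}\Gamma(\mu)$ and $\tilde z=\Gamma(A)z$. Let $\Psi\in\D$ and $\Phi=A^{-1}\Psi$, so that $\|A^{3/2}\Phi\|=\|\nabla\Psi\|$. By definition of $c$,
\[
\langle Ze^{-\e A}\tilde z,\Psi\rangle=c(e^{-\e A}\tilde z,\Phi)+\langle Ze^{-\e A}A\tilde z,\Phi\rangle .
\]
We apply \eqref{eq:I} to $A\tilde z$, and bound the values of $\ell_j$ at $\Phi$ and $\varphi(s)$ by \eqref{eq:ell} and Lemma~\ref{lem:control}. This gives
\[
|\langle Ze^{-\e A}\tilde z,\Psi\rangle|\le C\|\nabla\Psi\|\Big(N_{\e,1}(\tilde z)+\max_{j=1,2}\ \max_{n=0,1}\ \sup_{0\le s\le\e}|m_j(A^ne^{-sA}\tilde z)|\Big).
\]
By \eqref{eq:Gamma}, applied to $z$ and to $A^ne^{-sA}z$, the last factor is at most $Ce^{C\sqrt\lambda}N_{3\e,3}(z)$. The density of $\D$ in $H^1_0(\Omega)$ ends the proof.
\end{proof}

\subsection{Reduction to a pointwise observation}

\begin{proposition}\label{prop:point}
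Let $h/\pi$ be irrational and let $\tau>T_0(h)$. For all $z\in\D$,
\[
\|e^{-\tau A}z\|\le C\sigma,\qquad\text{where}\quad\sigma=\max_{j=0,1}\ \sup_{0\le t\le\tau}\|ZA^je^{-tA}z\|_{H^{-1}(\Omega)} .
\]
\end{proposition}
\begin{proof}
Let $U(t)=e^{-tA}z$, and define
\[
f(t,x_2)=\int_0^\pi U\sin x_1\,dx_1,\qquad \tilde f(t,x_2)=\int_{-\pi}^0U\sin x_1\,dx_1 .
\]
These are smooth functions of $t$, with values in $H^1_0(0,\pi)$ and $H^1_0(0,h)$ respectively. For $\varphi\in H^1_0(\Omega)$, the heat equation reads
\[
\int_\Omega\big(\partial_tU\,\varphi+\partial_2U\,\partial_2\varphi+U\varphi\big)=-\langle ZU,\varphi\rangle .
\]
Take $\varphi=\eta(x_2)\sin x_1$ in $R$, with $\eta\in H_0^1(0,\pi)$, and extend it by zero. Then do the same in $(-\pi,0)\times(0,h)$, with $\eta\in H^1_0(0,h)$. For $0\le t\le\tau$, we get
\begin{equation}\label{eq:1D}
\|(\partial_t-\partial_2^2+1)f\|_{H^{-1}(0,\pi)}+\|(\partial_t-\partial_2^2+1)\tilde f\|_{H^{-1}(0,h)}\le C\sigma .
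\end{equation}

\emph{Step 1: the value $f(t,h)$ is small.} Let $\eta_0(x_2)=\sin(\pi x_2/h)$ on $(0,h)$, extended by zero, and let
\[
\beta(x_1)=\tfrac12\big((|x_1|-\pi)\cos x_1-|\sin x_1|\big).
\]
We have $\beta\in H^2\cap H_0^1(-\pi,\pi)$ and $-\beta''-\beta=|\sin x_1|$. Therefore
\[
d(t):=\int_0^h(f-\tilde f)\,\eta_0\,dx_2=\langle ZU(t),\beta\eta_0\rangle,
\]
so that $|d|+|d'|\le C\sigma$. Test both equations in \eqref{eq:1D} with $\eta_0$, subtract, and integrate by parts. Since $\tilde f(t,h)=0$, we find
\[
\Big|d'(t)+\Big(1+\frac{\pi^2}{h^2}\Big)d(t)-\frac\pi hf(t,h)\Big|\le C\sigma .
\]
Hence $|f(t,h)|\le C\sigma$ on $[0,\tau]$.

\emph{Step 2: Dolecki's argument.} Write $f=f_0+f_1$, where
\[
f_0(t,x_2)=\sum_{k\ge1}a_ke^{-(k^2+1)t}\sin kx_2,\qquad f_0(0,\cdot)=f(0,\cdot).
\]
By \eqref{eq:1D} and the energy estimate, $f_1$ is bounded by $C\sigma$ in $L^\infty(0,\tau;L^2)\cap L^2(0,\tau;H^1_0)$. Step 1 then gives $\|f_0(\cdot,h)\|_{L^2(0,\tau)}\le C\sigma$.

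Choose $\eta>0$ such that $\tau':=T_0(h)+3\eta<\tau$. By \eqref{eq:biorth}, $|a_k\sin kh|\le Ce^{\eta k^2}\sigma$. As $\sin kh$ never vanishes, the definition of $T_0(h)$ gives $|a_k|\le Ce^{(T_0(h)+2\eta)k^2}\sigma$ for all $k$. Consequently
\begin{equation}\label{eq:fsmall}
\|f(t)\|_{L^2(0,\pi)}\le C\sigma,\qquad\tau'\le t\le\tau .
\end{equation}

\emph{Step 3: back to $U$.} For $g\in C_c^\infty(R)$, put
\[
a(x_2)=\frac2\pi\int_0^\pi g\sin x_1\,dx_1,\qquad
\varphi(x)=-\int_0^{x_1}\sin(x_1-s)\big(g(s,x_2)-a(x_2)\sin s\big)\,ds .
\]
Then $\varphi\in H^1_0(R)$, $\|\varphi\|_{H^1}\le C\|g\|_{H^1}$, and $(-\partial_1^2-1)\varphi=g-a\sin x_1$ in $R$. Extend $\varphi$ by zero. Since $\partial_1\varphi=0$ at $x_1=0$ and $U=0$ at $x_1=\pi$, integration by parts produces no boundary term, and
\[
\int_RU(t)\,g=\int_0^\pi a\,f(t)\,dx_2+\langle ZU(t),\varphi\rangle .
\]
With \eqref{eq:fsmall}, this gives $\|U(t)\|_{H^{-1}(R)}\le C\sigma$ on $[\tau',\tau]$. We conclude by applying \eqref{eq:weak} to $U(\tau')$, with $\e=\tau-\tau'$ and a ball $B_1\Subset R$.
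\end{proof}

\subsection{The minimal time}
\begin{proof}[Proof of Theorem~\ref{th:main}]
In view of Proposition~\ref{prop:AC}, only the value of the minimal time remains to be found. Let $h/\pi$ be irrational.
\begin{itemize}
\item Let $T>T_0(h)$. Write $T=\tau+6\e$ with $\tau>T_0(h)$ and $\e>0$. Given a solution of \eqref{eq:adj}, let $z=\widehat\chi(A)u^0$ and $\lambda\in\Lambda$. We apply Proposition~\ref{prop:point} to $E_\lambda(A)z$, then Proposition~\ref{prop:propagate} to the functions $A^je^{-tA}z$, and finally the first point of Lemma~\ref{lem:reduce}:
\[
\|e^{-\tau A}E_\lambda(A)z\|\le Ce^{C\sqrt\lambda}N_{\tau+3\e,4}(z)\le Ce^{C\sqrt\lambda}\|w\|_{L^2((0,T)\times\omega)} .
\]
Projecting on the eigenspace of $\lambda$ shows that the left-hand side is at least $e^{-(\tau+4\e)\lambda}\|\Pi_\lambda u^0\|$. Hence
\[
\|u(\tau+5\e)\|\le C\sum_{\lambda\in\Lambda}e^{C\sqrt\lambda-\e\lambda}\ \|w\|_{L^2((0,T)\times\omega)} .
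\]
The series converges by Weyl's law. By the second point of Lemma~\ref{lem:reduce}, the system is null controllable at time $T$.
\item Conversely, suppose that the system is null controllable at time $T$. Lemmas~\ref{lem:quasi} and~\ref{lem:FH} give $e^{-(k^2+1)T}\le Ck^2|\sin kh|$ for all $k\ge2$. Taking logarithms and letting $k\to\infty$, we find $T\ge T_0(h)$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
Let $\Omega'\subset\R^{N-2}$ be a bounded domain. Under (H), Theorem~\ref{th:main} remains true in $\Omega_h\times\Omega'$ with the control region $\omega\times\Omega'$. Indeed, expand the adjoint state on the Dirichlet eigenfunctions of $\Omega'$. Each coefficient is a solution of \eqref{eq:adj} multiplied by $e^{-\nu t}$, where $\nu>0$ is the eigenvalue. This factor does not increase the constant in \eqref{eq:obs}, and a single $\nu$ suffices for the converse. So a control acting everywhere is compatible with any minimal time, in every dimension $N\ge2$.
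\end{remark}

\subsection{An example without corners}\label{sec:smooth}
Here the small divisors come from a linear flow on a torus, as they do in the study of global hypoellipticity \cite{GW}.

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
Let $(\varrho,\theta_2,x_3)$ be cylindrical coordinates in $\R^3$. Define $(s,\theta_1)$ by
\[
\varrho^2/2=4+\sqrt{2(s+1)}\cos\theta_1,\qquad x_3=\sqrt{2(s+1)}\sin\theta_1,
\]
and let $\Omega=\{0<s<\pi\}$. This is the region between two nested analytic tori. The map $(\theta_1,\theta_2,s)$ is an analytic diffeomorphism from $\overline\Omega$ onto $(\R/2\pi\Z)^2\times[0,\pi]$, and Lebesgue measure is $d\theta_1\,d\theta_2\,ds$. Let $\alpha$ be irrational with $T_1(\alpha)=\tau$, as in Lemma~\ref{lem:arith}, and set
\[
V=\partial_{\theta_1}+\alpha\partial_{\theta_2},\qquad A=-V^2-\partial_{\theta_2}^2-\partial_s^2,\qquad Q=(1-\cos\theta_1)V+\tfrac32\sin\theta_1 .
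\]
The fields $V,\partial_{\theta_2},\partial_s$ are analytic, independent and divergence free. So $A=-\dv(\gamma\nabla\,\cdot)$ with $\gamma$ analytic, symmetric and positive definite. The Dirichlet eigenfunctions and eigenvalues of $A$ are
\[
e_{m,n,j}=e^{i(m\theta_1+n\theta_2)}\sin js,\qquad\lambda=(m+\alpha n)^2+n^2+j^2\qquad(m,n\in\Z,\ j\ge1).
\]
With $a=\sin(\theta_1/2)$, which is defined locally, we have
\[
Xu=Q^*u=2a\,(aVu-uVa),\qquad Z:=-V^2-\tfrac14=-\frac1a\,V\,\frac1{2a}\,X\quad\text{where }a\ne0 .
\]
The last identity replaces \eqref{eq:factor}, in a ball $B\Subset\omega$ on whose closure $a\neq0$. Inequality \eqref{eq:heatobs} holds for $A$ by \cite{FI}. The proofs of Lemmas~\ref{lem:FH}, \ref{lem:control} and~\ref{lem:reduce} use only these two facts, energy estimates and interior regularity. They therefore apply here, with $\dv(\gamma\nabla\,\cdot)$ in place of $\Delta$.
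\begin{itemize}
\item The operator $Z$ is now diagonal in the eigenbasis, and it maps $\D$ into itself. Applying \eqref{eq:weak} to $Z\widehat\chi(A)u^0$, and then Lemma~\ref{lem:reduce}, we get for each $\e>0$
\[
\|Ze^{-\e A}\widehat\chi(A)u^0\|\le C\|w\|_{L^2((0,2\e)\times\omega)} .
\]
The operator on the left multiplies $e_{m,n,j}$ by a number of modulus at least
\[
\big|(m+\alpha n)^2-\tfrac14\big|\,e^{-2\e\lambda}\ge\tfrac12d_n(\alpha)\,e^{-2\e\lambda}>0 .
\]
If $w=0$ in $(0,2\e)\times\omega$, it follows that $u=0$, and then $w=0$. This proves approximate controllability at all times. If $\tau<\infty$, we have $d_n(\alpha)\ge C^{-1}e^{-(\tau+\e)\lambda}$, because $\lambda\ge n^2$. Thus $\|u(\tau+3\e)\|\le C\|w\|_{L^2((0,2\e)\times\omega)}$. By Lemma~\ref{lem:reduce}, the system is null controllable at every time $T>\tau$.
\item For $n\ge1$, choose $m\in\Z$ such that $b=m+\frac12+\alpha n$ satisfies $|b|=d_n(\alpha)$. Let
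\[
u_n=e_{m+1,n,1}-e_{m,n,1}=2i\,a\,e^{i(m+1/2)\theta_1+in\theta_2}\sin s .
\]
Its norm does not depend on $n$, and $Xu_n=ib(1-\cos\theta_1)u_n$. The two eigenvalues involved are $(b\pm\frac12)^2+n^2+1$. Therefore
\[
\big\|(\A^*-n^2-\tfrac54)(0,u_n)\big\|\le Cd_n(\alpha).
\]
If the system is null controllable at time $T$, Lemma~\ref{lem:FH}, applied to the real and imaginary parts, gives $e^{-n^2T}\le Cd_n(\alpha)$. Hence $T\ge\tau$.\qedhere
\end{itemize}
\end{proof}

\end{document}
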